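# Gate Lower Bounds for Adders: Depths 3 and 4, and Monotone or Causal Circuits of Every Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We ask how many unbounded fan-in AND and OR gates are needed to add two $n$-bit numbers in a given depth, when wires cost nothing. Siu, Roychowdhury, and Kailath gave adders with $O(n^2)$ gates in depth 3 and $O(n\log n)$ gates in constant depth. We show that the minimum in depth 3 is $\Theta(n^2/\log n)$, and that depth 4 requires $\Omega(n\sqrt{\log n/\log\log n})$ gates.

For larger depths we treat two classes of circuits. Let $\lambda_t$ denote the inverse Ackermann hierarchy. A *monotone* circuit of fixed depth $d\ge4$ computing all carries needs $\Omega(n\lambda_{d-2}(n)/\log\lambda_{d-2}(n))$ gates, and for even $d\ge6$ the minimum is $\Theta(n\lambda_{d-2}(n))$. A *causal* adder, which may use negations but wires no sum bit to a more significant input bit, needs at least $n\lambda_{2d}(n)/42$ gates. Thus neither class achieves linear size in constant depth. For unrestricted circuits of depth 5 or more the question remains open.

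***Index Terms*—** Addition, carry computation, constant-depth circuits, gate complexity, inverse Ackermann function, lower bounds.

## I. Introduction

Fast addition depends on moving a carry across many positions in a few steps. With gates of unbounded fan-in, a constant number of steps is enough, and the remaining question is how much hardware is needed.

Siu, Roychowdhury, and Kailath [11] measure hardware by the number of gates. Two of their adders use only AND and OR gates. One has depth 3 and $O(n^2)$ gates [11, Theorem 7]. The other has constant depth and $O(n\log n)$ gates [11, Lemma 4]. The latter follows Chandra, Fortune, and Lipton [3], who showed that further layers replace $\log n$ by ever more slowly growing functions.

The classical lower bounds concern a different measure: a constant-depth adder needs a superlinear number of *wires* [2], [5]. The proofs use only the connectivity of the circuit, so they apply to threshold gates as well. They cannot bound the number of gates, because $O(n)$ threshold gates suffice (see Remark 1, and [9] for the general distinction). Chaudhuri and Radhakrishnan [4] proved polynomially superlinear gate bounds for other functions with small constant-depth circuits, but such bounds are false for addition from depth 4 on. This leaves a long-standing question (see [8]):

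*Can a linear number of AND and OR gates add in constant depth?*

We give a negative answer in depths 3 and 4. We also give a negative answer at every constant depth for two classes that contain the carry-lookahead constructions of [11]. We know of no earlier superlinear gate bound for addition in depth 3 or more, even within these classes.

### A. Definitions and Summary of Main Results

A *circuit* consists of AND and OR gates of unbounded fan-in and fan-out. Its *size* is the number of gates, and its *depth* is the largest number of gates on a path. Negations may appear anywhere and count toward neither. Logarithms are to base 2.

Position $i\in\{1,\dots,n\}$ holds the bits $(x_i,y_i)$, and position 1 is the least significant. We say that a position holds the letter $K$ (kill) if its bits are $00$, and $G$ (generate) if they are $11$. Otherwise it holds $P$ (propagate), in one of the two *orientations* $01$ and $10$.

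Let $c_k$ be the carry out of position $k$, with $c_0=0$. An *adder* computes $c_n$ and the bits $s_k=x_k\oplus y_k\oplus c_{k-1}$. Every adder, and every circuit for $c_1,\dots,c_n$, has at least $n$ gates.

*Definition:* A circuit is *monotone* if it has no negations. An adder is *causal* if there is no directed path from $x_i$ or $y_i$ to $s_k$ when $i>k$.

*Definition:* Let $\lambda_1(n)=\lfloor\sqrt n\rfloor$ and $\lambda_2(n)=\lceil\log n\rceil$. Let $\lambda_{t+2}(n)$ be the number of applications of $\lambda_t$ needed to bring $n$ down to at most 1.

Thus $\lambda_3(n)=\Theta(\log\log n)$ and $\lambda_4(n)=\log^*n$. Each $\lambda_t$ is nondecreasing and unbounded, and it is standard that $\lambda_{2t+1}=\Theta(\lambda_{2t})$ for $t\ge2$.

Our results on the minimum size are as follows. In the last three rows $d$ is fixed and $\lambda_t$ stands for $\lambda_t(n)$.

| Circuits | Depth | Lower bound | Upper bound |
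|---|---|---|---|
| All adders | 3 | $\Omega(n^2/\log n)$ | $O(n^2/\log n)$ |
| All adders | 4 | $\Omega(n\sqrt{\log n/\log\log n})$ | $O(n\log n)$ |
| Monotone, all carries | $d\ge4$ | $\Omega(n\lambda_{d-2}/\log\lambda_{d-2})$ | $O(n\lambda_{d-2})$ |
| Monotone, all carries | even $d\ge6$ | $\Omega(n\lambda_{d-2})$ | $O(n\lambda_{d-2})$ |
| Causal adders | $d\ge4$ | $n\lambda_{2d}/42$ | $O(n\lambda_{d-2})$ |

The upper bounds for $d\ge4$ come from the recursion of [3], with the layers counted carefully. The lower bounds share one idea. A single input can fix the value of an AND or OR gate. So if a short pattern lets a gate notice the start of a carry chain at one position, leaving that pattern in place prevents it from noticing a start at a higher position.

Section II treats depths 3 and 4, Section III monotone circuits, and Section IV causal adders. Section V lists what remains open.

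## II. Implementing Addition in Depths 3 and 4

We begin with a normal form. Take an adder of depth $d$ and size $S$, and put $N=S+4n$. By De Morgan's laws, we may replace each gate by a complementary pair, one AND and one OR, so that only variables are negated.

Let $\mathcal A_u$ consist of the literals and the AND gates of depth at most $u$. Define $\mathcal O_u$ in the same way for OR gates. Each set has at most $N$ members. By bypassing gates that feed a gate of the same type, we write each member of $\mathcal O_u$ as an OR of members of $\mathcal A_{u-1}$, and dually.

For each $k$, one of $s_k$ and $\overline{s_k}$ belongs to $\mathcal O_d$. Call it $f_k$. It is an OR of members of $\mathcal A_{d-1}$, which we call its *terms*. We will work only with a set of indices $k$ of the same *polarity*, meaning that the choice between $s_k$ and $\overline{s_k}$ is the same for all of them. If $f_k=s_k$, call $G$ *good* and $K$ *bad*. Otherwise reverse these names.

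Suppose that some position below $k$ does not hold $P$, and let $z$ be the letter at the highest such position. Then

$$
f_k=1\iff
\begin{cases}
z\text{ is good},&\text{when position }k\text{ holds }K,\\
z\text{ is bad},&\text{when position }k\text{ holds }P.
\end{cases}
\tag{1}
$$

### A. Depth 3

The lower bound below examines a clause that becomes false when one position changes, as in the critical-clause method of [10].

**Theorem 1:** The minimum size of a depth-3 adder is $\Theta(n^2/\log n)$.

*Proof:* For the upper bound, divide the positions into blocks of $b=\lfloor\frac14\log n\rfloor$, the last possibly shorter. For each block and each of its at most $4^b\le\sqrt n$ assignments, place in the first layer the clause excluding that assignment. Any conjunction of conditions on individual blocks is now a single AND gate.

To certify that an output bit is 1, name the highest block below its own that is not all $P$, together with the carry that this block sends out, or state that there is no such block. There are $O(n/b)$ choices, and each is verified by a conjunction of conditions on individual blocks. The total size is $O(n^2/b)$.

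For the lower bound, we may assume $N\le n^2$. Put $w=\lceil\log(nN)\rceil$. The *positions* of a clause are those of its variables. Choose an orientation of $P$ at each position at random. At any one position of a clause, its literals are all false with probability at most $1/2$. Apply a union bound over the clauses in $\mathcal O_1$ and over all lists of $w+1$ successive positions of a clause. We obtain orientations, now fixed, with the following property:

> If a clause of $\mathcal O_1$ is false on an input that holds $P$ throughout an interval, then it has at most $w$ positions in that interval.

Choose at least $n/4$ indices $k\in(n/2,n]$ of the same polarity. For $i\le n/2$, let the letters $Z_i$ be independent, with $Z_i$ bad with probability $q=1/(w+1)$ and $P$ otherwise. For $j\le n/2$, let $Y^{j,k}$ be the input that holds

- $Z_i$ at each position $i<j$;
- the good letter at $j$;
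- $P$ strictly between $j$ and $k$;
- $K$ from position $k$ on.

By (1), $f_k(Y^{j,k})=1$. Say that a term of $f_k$ *serves* $k$ if it accepts some $Y^{j,k}$. No term serves two chosen indices $k'<k$, since $f_{k'}(Y^{j,k})=0$.

Fix a term $M$ of $f_k$, and let $E_j$ be the event that it accepts $Y^{j,k}$. This event depends only on $Z_1,\dots,Z_{j-1}$. When it holds, changing position $j$ to the bad letter falsifies some clause of $M$. Let $C_j$ be the first such clause.

Let $D_j$ be the event that $E_j$ holds, $Z_j$ is bad, and $Z_i=P$ at every position $i\in(j,n/2]$ of $C_j$. Then

$$
\Pr[D_j]\ge q(1-q)^w\Pr[E_j]\ge\frac{\Pr[E_j]}{e(w+1)}.
$$

The events $D_j$ are disjoint. Indeed, suppose that $D_j$ and $D_{j'}$ hold with $j<j'$. Since $Z_{j'}$ is bad, $j'$ is not a position of $C_j$. Hence, on the positions of $C_j$, the input $Y^{j',k}$ agrees with the input that falsified $C_j$. This contradicts $E_{j'}$.

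It follows that $\sum_j\Pr[E_j]\le e(w+1)$. Every $Y^{j,k}$ is accepted by some term of $f_k$, so at least $\lfloor n/2\rfloor/(e(w+1))$ terms serve $k$. Summing over $k$ gives $N=\Omega(n^2/\log n)$. □

### B. Depth 4

We first simplify the bottom layer by a random restriction in the manner of [6]. We fix positions only to $P$, so that no carry chain is broken.

**Lemma 1:** There is a set of $m\ge n^2/(48N)$ positions of the same polarity with the following property. The other positions can be fixed to $P$ so that each member of $\mathcal A_1$ depends on at most one remaining position.

*Proof:* Take at least $n/2$ positions of the same polarity, and select each independently with probability $p=n/(12N)$. Fix all unselected positions to randomly oriented $P$'s.

A *conflict* consists of a member of $\mathcal A_1$ that has not been falsified and two of its selected positions. For a member with $r$ positions, the expected number of conflicts is at most

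$$
\binom r2p^2\left(\frac{1+p}{2}\right)^{r-2}
\le\binom r2p^2\left(\frac23\right)^{r-2}\le3p^2.
$$

Fix one position from each conflict to $P$. The expected number of positions left is at least $pn/2-3Np^2=n^2/(48N)$. □

**Theorem 2:** Every depth-4 adder has $\Omega(n\sqrt{\log n/\log\log n})$ gates.

*Proof:* Apply Lemma 1, renumber the remaining positions $1,\dots,m$, and allow only one orientation of $P$ in them. Their outputs are the sum bits of an $m$-bit addition.

The zero set of each member of $\mathcal O_2$ is now a *box* $Q=Q_1\times\dots\times Q_m$, with $Q_i\subseteq\{K,P,G\}$. There are at most $N$ boxes. The *support* of $Q$ is the set of positions $i$ at which $Q_i$ is a proper subset. At such a position, a uniform letter lies in $Q_i$ with probability at most $2/3$.

Put $\kappa=N/m$ and $T=\lceil24\kappa\rceil$. A *scale* is a number $L=(2T)^i$, $i\ge0$, with $2TL\le m/2$. For a scale $L$ and an index $k\in(m/2,m]$, the *window* consists of the $2TL$ positions immediately below $k$. Divide it into $T$ segments of length $2L$, numbered upward. Choose an input $Z$ as follows, with all choices independent.

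- Position $k$ holds $K$. The other positions outside the window hold uniform letters.
- Each segment has a uniformly chosen position, its *front*. The segment holds uniform letters below the front, the bad letter at the front, and $P$ above it.

Obtain $Z^t$ from $Z$ by filling all segments after segment $t$ with $P$. Obtain $Y^t$ from $Z^t$ by putting the good letter at the front of segment $t$. By (1), $f_k(Y^t)=1$ and $f_k(Z^t)=0$.

Call $t$ *early* if its front is in the first half of its segment. A box $Q$ *catches* $t$ if $t$ is early, $Z^t\in Q$, and the support of $Q$ contains both the front of segment $t$ and a position in a later segment. We count catches in two ways.

*Step 1: Each scale requires many catches.* For each $t$, choose a term $M_t$ of $f_k$ accepting $Y^t$. It rejects $Z^t$. So the box $Q$ of one of its conjuncts contains $Z^t$ but not $Y^t$, and has the front of segment $t$ in its support.

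If $t$ is early and no box catches it, then the support of $Q$ misses all later segments. In that case $Y^{t'}\in Q$, and hence $M_{t'}\ne M_t$, for all $t'>t$. The early, uncaught segments therefore give distinct terms.

Suppose that $M$ is a term of $f_k$ and also of exactly $r$ outputs $f_{k'}$ with $k'>k$. If $M$ accepts some $Y^t$, those $r$ outputs all equal 1. Their values depend only on the letters above $k$, because position $k$ kills the carry. Each equals 1 with probability at most $2/3$, conditioned on all lower letters. So this happens with probability at most $(2/3)^r$.

For a fixed $M$, different indices $k$ give different values of $r$, and these probabilities sum to at most 3. Consequently, at each scale, the expected number of caught segments, summed over $k$, is at least

$$
\frac m2\cdot\frac T2-3N\ge\frac{mT}{8}.
\tag{2}
$$

*Step 2: Each box makes few catches.* Fix $Q$, $L$, and $k$. Let $u$ and $v$ count the support positions above $k$ and below the window, respectively. The letters there are consistent with $Q$ with probability at most $(2/3)^{u+v}$.

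Only a segment whose first half meets the support can be caught. In $Z$, such a segment is consistent with $Q$ with probability at most $5/6$, since its whole first half is uniform with probability $1/2$. The probability that it is consistent and also has its front in the support is at most

$$
\frac1{2L}\sum_{i\ge0}(2/3)^i=\frac3{2L}.
$$

Catching a segment requires all earlier segments to be consistent. The expected number caught by $Q$ is therefore at most

$$
(2/3)^{u+v}\,\frac3{2L}\sum_{i\ge0}(5/6)^i=\frac9L(2/3)^{u+v}.
$$

Now fix $Q$, $u$, and $v$, and delete the $u$ highest and $v$ lowest positions from the support. If a catch is possible, the rest lies in $[k-2TL,k]$ and has diameter greater than $L$. Its diameter is then in $(L,2TL]$. This determines the scale and leaves at most $2TL$ choices of $k$. Summed over all scales and all $k$, the expected number of catches by $Q$ is at most

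$$
18T\sum_{u,v\ge0}(2/3)^{u+v}=162T.
\tag{3}
$$

By (2) and (3), the number of scales satisfies

$$
\left\lfloor\frac{\log(m/2)}{\log(2T)}\right\rfloor\le1296\kappa.
$$

We may assume $N\le n\log n$, so that $\log m=\Omega(\log n)$. Then $\kappa=\Omega(\log n/\log\log n)$. Since $\kappa\le48(N/n)^2$, the theorem follows. □

## III. Realizing the Carries by Monotone Circuits

The carries are monotone functions of the input bits. We first record the upper bound against which our lower bounds are measured. The recursion is that of [3], and the same one appears in [1].

**Lemma 2:** Fix $d\ge4$. There is a monotone depth-$d$ circuit for $c_1,\dots,c_n$ with $O(n\lambda_{d-2}(n))$ gates. There is also a causal depth-$d$ adder of that size.

*Proof:* A *scheme* is an acyclic graph whose nodes are labeled by intervals. Its sources are the single positions, every other node is the concatenation of its predecessors, and each prefix $[1,k]$ labels a sink that is not a source. Let $W_t(n)$ be the least number of edges in a scheme of depth at most $t$. Then $W_1(n)=O(n^2)$, and dyadic intervals give $W_2(n)=O(n\log n)$.

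For depth $t+2$, form blocks of length $\lambda_t(n)$ and apply a depth-$t$ scheme to the blocks. Treat the interior of each block recursively. Then extend each of its sinks by one edge from the prefix preceding the block. By induction on $t$, each level of recursion costs $O(n)$ edges. Hence $W_t(n)=O(n\lambda_t(n))$ for $t\ge2$.

We turn a scheme into a circuit. The first layer computes $g_i=x_i\wedge y_i$ and $p_i=x_i\vee y_i$. Let $C_b(I)$ be the carry out of an interval $I$ when the carry into it is $b$. If $I$ is the concatenation of intervals $I_r$, and $I_{>r}$ is the part of $I$ above $I_r$, then

$$
C_0(I)=\bigvee_r\Big(C_0(I_r)\wedge\bigwedge_{i\in I_{>r}}p_i\Big),
\qquad C_1(I)=C_0(I)\vee\bigwedge_{i\in I}p_i,
$$

$$
C_1(I)=\bigwedge_r\Big(C_1(I_r)\vee\bigvee_{i\in I_{>r}}g_i\Big),
\qquad C_0(I)=C_1(I)\wedge\bigvee_{i\in I}g_i.
$$

For a node $I$ of depth $u$, we keep each $C_b(I)$ both as an OR and as an AND of gates of depth at most $u+1$, without evaluating the outer operation. Each parenthesized expression is then one new gate. This costs $O(1)$ gates per edge, and one final layer gives the carries in depth $t+2$.

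Both $c_{k-1}$ and its negation are ORs of AND gates belonging to the sink $[1,k-1]$. Copy these gates, append the appropriate literals of position $k$, and take one OR to obtain $s_k$. The result is causal and has the same depth. Take $t=d-2$. □

For the lower bound we use a theorem of Alon and Schieber [1], who studied the range-query problem also considered by Yao [12]. Let $\Gamma_t(n)$ be the least size of a family of intervals of $\{1,\dots,n\}$ such that every interval is a union of at most $t$ members. The members may overlap.

**Lemma 3 ([1]):** For each fixed $t\ge2$, $\Gamma_t(n)=\Omega(n\lambda_t(n))$.

We shall extract such a family from an arbitrary monotone circuit, one interval per gate. The path used below is the one traced in the Karchmer–Wigderson game [7].

Fix an orientation of $P$ at every position. For $I=[j,k]$, define two inputs, both holding $P$ on $(j,k]$:

- $U_I$ holds $G$ at $j$ and $K$ outside $I$;
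- $V_I$ holds $K$ at $j$ and $G$ outside $I$.

If $I$ and $I'$ are disjoint, then $U_I\le V_{I'}$ coordinatewise. A node $v$, meaning a gate or a variable, *separates* $I$ if $v(U_I)=1$ and $v(V_I)=0$. If $v$ separates some interval, its *core* $J(v)$ is the intersection of all the intervals it separates.

**Lemma 4:** Consider a monotone circuit for the carries, and let $I=[j,k]$ with $j<k$. There is a path $v_0,v_1,\dots,v_r$ from a variable at position $j$ to the output $c_k$ such that all its nodes separate $I$, consecutive cores intersect, and

$$
J(v_0)=\{j\},\qquad J(v_r)=\{k\},\qquad I=J(v_1)\cup\dots\cup J(v_{r-1}).
$$

*Proof:* By monotonicity, any two intervals separated by the same node intersect.

Suppose next that $h$ feeds $g$, that $h$ separates $I'$, and that $g$ separates $I''$. If $g$ is an OR gate, then $g(U_{I'})=1$ and $g(V_{I''})=0$. If it is an AND gate, then $g(V_{I'})=0$ and $g(U_{I''})=1$. In either case $I'$ meets $I''$. Pairwise intersecting intervals have a common point, so $J(h)\cap J(g)\ne\emptyset$.

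The output $c_k$ separates $I$, and a gate that separates $I$ has an input that does so. Following such inputs leads to a variable, necessarily at position $j$. That variable also separates $[j,j]$, and $c_k$ separates $[k,k]$. Their cores are thus $\{j\}$ and $\{k\}$.

The intermediate cores lie in $I$ and form an overlapping chain. The first contains $j$ and the last contains $k$. Their union is therefore $I$. □

*Example:* The lookahead gate $g_j\wedge p_{j+1}\wedge\dots\wedge p_m$ has core $[j,m]$. The OR of these gates over a block ending at $m$ has core $\{m\}$. Lemma 4 applies equally to gates that have no such interpretation.

**Theorem 3:** Fix $d\ge4$ and put $\lambda=\lambda_{d-2}(n)$. Every monotone depth-$d$ circuit for $c_1,\dots,c_n$ has $\Omega(n\lambda/\log\lambda)$ gates. For even $d\ge6$, the minimum size is $\Theta(n\lambda)$.

*Proof:* Let the size be $S$. By Lemma 4, every interval is a union of at most $d-1$ cores of gates, the singletons being the cores of the outputs. Thus

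$$
S\ge\Gamma_{d-1}(n).
$$

For even $d\ge6$ we have $\lambda_{d-1}=\Theta(\lambda_{d-2})$, so Lemmas 2 and 3 give the second assertion.

For the first assertion we save one more interval. By bypassing gates, assume that no gate feeds a gate of the same type.

Call a depth-1 gate *aligned* if the following holds at each of its positions other than the lowest. An AND gate reads only the variable that $P$ sets to 1, and an OR gate reads only the variable that $P$ sets to 0. From the definitions of $U_I$ and $V_I$, a depth-1 gate separating $[j,k]$ is aligned and has lowest position $j$.

Put $w=\lceil\log(S/n)\rceil$. Under random orientations, a gate with more than $w+1$ positions is aligned with probability at most $2^{-(w+1)}$. Fix orientations for which at most $n/2$ such gates are aligned, and discard their lowest positions. Let $B$ be the set of remaining positions, so that $|B|\ge n/2$.

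For a gate $g$, let $B(g)$ consist of those $j\in B$ for which some interval starting at $j$ is separated both by $g$ and by a depth-1 gate feeding $g$. We claim that $|B(g)|\le w+1$.

Take the least $j\in B(g)$, with its depth-1 gate $h$, and any other $j'\in B(g)$, with its interval $I'$. If $g$ is an OR gate, then $h$ is an aligned AND gate with $h(V_{I'})=0$. The only position at which a variable of $h$ can be 0 in $V_{I'}$ is $j'$. If $g$ is an AND gate, then $h$ is an aligned OR gate with $h(U_{I'})=1$, and again it must read position $j'$. Since $h$ has at most $w+1$ positions, the claim follows.

Add the intervals $[j,\max J(g)]$, for $j\in B(g)$, to the family of cores of gates. The family now has at most $(w+2)S$ members.

Consider the path of Lemma 4 for an interval starting at $j\in B$. If $r<d$, it uses at most $d-2$ cores. If $r=d$, then $v_1$ has depth 1 and $j\in B(v_2)$. The union $J(v_1)\cup J(v_2)$ is then either $J(v_1)$ or $[j,\max J(v_2)]$, so again $d-2$ members suffice. Intersecting all members with $B$ gives

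$$
(w+2)S\ge\Gamma_{d-2}(|B|)=\Omega(n\lambda).
$$

Since $w=\lceil\log(S/n)\rceil$, the first assertion follows. □

In particular, the minimum size in depth 6 is $\Theta(n\log^*n)$.

## IV. Implementing Addition by Causal Circuits

We now allow negations anywhere. For a node $v$, let $\operatorname{top}(v)$ be the highest position from which there is a path to $v$. In a causal adder, $\operatorname{top}(s_k)=k$.

Fix one orientation of $P$, and let $Z_1,Z_2,\dots$ be independent uniform letters from $\{K,P,G\}$. The two *test inputs at $j$* hold $Z_i$ at each position $i<j$ and $P$ at every position above $j$. One holds $K$ at $j$, and the other holds $G$.

A node is *sensitive at $j$* if it takes different values on these two inputs. Its *reach* is then $\operatorname{top}(v)-j\ge0$. Every sensitive gate has a sensitive input whose reach is no larger than its own. For an integer $a\ge0$, a gate is an *$a$-exit at $j$* if it is sensitive and has a sensitive input of reach at most $a$.

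The next bound does not depend on the fan-in of the gate. This is what lets us count gates in place of wires.

**Lemma 5:** For every gate $g$ and every integer $a\ge0$,

$$
\sum_j\Pr[g\text{ is an }a\text{-exit at }j]\le(a+1)3^{a+1}.
$$

*Proof:* Whether $g$ is an $a$-exit at $j$ depends only on $Z_1,\dots,Z_{j-1}$. When it is, choose its first sensitive input $h$ of reach at most $a$. On one of the two test inputs, $h$ takes the value that by itself determines $g$. Let $z$ be the letter at position $j$ in that input.

Let $D_j$ be the event that $g$ is an $a$-exit at $j$ and

$$
(Z_j,\dots,Z_{j+a})=(z,P,\dots,P).
$$

Its probability is $3^{-(a+1)}$ times the probability that $g$ is an $a$-exit at $j$.

If $D_j$ holds and $j'>j+a$, then $h$ takes its determining value on both test inputs at $j'$. Hence $g$ is not sensitive at $j'$. So at most $a+1$ of the events $D_j$ hold simultaneously. Taking expectations proves the lemma. □

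The rest of the argument uses nested ranges of distances, in the spirit of the wire bounds of [2] and [5].

**Theorem 4:** For all $n\ge2$ and $d\ge2$, a causal adder of depth $d$ has at least $n\lambda_{2d}(n)/42$ gates.

*Proof:* Let the size be $S$, and put $C=\lceil12S/n\rceil\ge12$. Choose $j$ uniformly from $\{1,\dots,\lceil n/2\rceil\}$, and let $e_a$ count the $a$-exits at $j$. Lemma 5 and the inequality $a+1\le2^a$ give

$$
\mathbb E\sum_{a\ge0}\frac{e_a}{12^a}\le\frac{12S}{n}.
$$

Fix $j$ and $Z$ so that $e_a\le C\,12^a$ for every $a$. In particular, $e_0\le C$, and $e_a<2^{5a}$ for $a\ge C$.

Every output $s_k$ with $k>j$ is sensitive. By causality, these outputs have all the reaches $1,\dots,\lfloor n/2\rfloor$.

Define $F_1(x)=2^x$ and $F_{u+1}(x)=F_u^{(x)}(1)$, where the superscript denotes iteration. By induction on $u$, the number $\lambda_{2u}(n)$ is the least $x$ with $F_u(x)\ge n$. The functions $F_u$ are increasing and satisfy $F_{u+1}\ge F_u$ and

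$$
F_u^{(r)}(a)\le F_{u+1}(r+a).
\tag{4}
$$

Put $H_u=F_u\circ F_u$. Call an interval $(a,H_u(a)]\subseteq(0,\lfloor n/2\rfloor]$, with $a\ge C$, *$u$-clear* if no sensitive node of depth at most $d-u$ has its reach in it.

Suppose that $\lfloor n/2\rfloor\ge F_d(3C+2)$. By (4), iterating $H_{d-1}$ from $C$ gives $C+1$ disjoint intervals within the allowed range. Every sensitive gate of depth 1 is a $0$-exit, so there are at most $C$ of them. Sensitive variables have reach 0. Hence one of these intervals is $(d-1)$-clear.

Now let $(a,H_{u+1}(a)]$ be $(u+1)$-clear, with $u\ge1$. Consider a sensitive gate of depth at most $d-u$ whose reach lies in this interval. It has a sensitive input of depth at most $d-u-1$, and the reach of that input must be at most $a$. So the gate is an $a$-exit, and there are fewer than $2^{5a}$ such gates.

For $a\ge12$ we have $2^{5a+1}+a\le F_2(a)$. Therefore, by (4),

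$$
H_u^{(2^{5a})}(a)\le F_{u+1}(2^{5a+1}+a)\le H_{u+1}(a).
$$

Iterating $H_u$ from $a$ thus gives $2^{5a}$ disjoint subintervals, one of which is $u$-clear.

Repeating this step, we reach a $1$-clear interval $(a,2^{2^a}]$. By the same reasoning, every sensitive output with reach in it is an $a$-exit. But there are $2^{2^a}-a>2^{5a}$ such outputs, a contradiction.

It follows that $n\le2F_d(3C+2)\le F_d(3C+3)$. Since $S\ge n$,

$$
\lambda_{2d}(n)\le3C+3\le36S/n+6\le42S/n.\qquad\square
$$

Let $\alpha(n)=\min\{u:\lambda_{2u}(n)\le u\}$, a version of the inverse Ackermann function.

**Corollary 1:** Causal adders with $O(n)$ gates have depth at least $\alpha(n)$ for all sufficiently large $n$.

*Proof:* The quantity $\lambda_{2u}(n)$ is nonincreasing in $u$. Theorem 4 therefore gives $\alpha(n)\le\max\{d,\lceil42S/n\rceil\}$, and $\alpha(n)$ tends to infinity. □

*Remark 1:* Theorems 3 and 4 fail for threshold gates, even with weights $O(n)$. For a block $I$ of $\lceil\log n\rceil$ positions, $C_0(I)$ and $C_1(I)$ are single threshold gates. Treat these pairs as the positions of a shorter addition. Lemma 2 then gives the carries between blocks with $O(n)$ gates, and each remaining carry takes one more threshold gate. This familiar construction has constant depth, is monotone, and yields a causal adder. So in both classes, threshold gates attain linear size in constant depth while AND and OR gates do not.

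## V. Concluding Remarks

The depth-3 AND/OR adder of [11] can be improved by a factor of order $\log n$, and by no more. Its constant-depth adder cannot be reduced to linear size in depth 4. Nor can this be done at any constant depth while the adder stays causal or computes its carries monotonically. For monotone circuits, the recursion of [3] is optimal in the number of gates, up to a constant factor, at every even depth from 6 on.

We have not settled the question for unrestricted circuits of depth 5 or more. By Theorem 4, a linear-size constant-depth adder would have to wire some sum bits to more significant inputs, on which their values do not depend. It also remains open to close the gap in depth 4 and the factor of about two in depth between the bounds for causal adders.
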